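# The Price of Partitioning in Tsetlin Machine Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many clauses it costs to compress a Tsetlin Machine when only a $1/p$ fraction of the $n$ training samples can be solved exactly at a time. The underlying task is Szeider's Minimum Discriminating Clause Set (MDCS) problem. His partition-and-merge strategy guarantees only a factor $p$ over the optimum $k$, and its output may be infeasible. We show that the true price is a factor of about $2\ln p$. We give a polynomial-time algorithm that returns a feasible set of $(2+o(1))\,k\ln(n/k)$ clauses, improving the greedy bound of about $k\ln(n^2/k)$. It yields ratio $(2+o(1))\ln p$ within the time budget of partition-and-merge. The constant 2 is optimal. MDCS is NP-hard to approximate within $(2-\varepsilon)\ln n$, twice the threshold for Hitting Set. For $p=n^\beta$, a better constant within that budget would save a fixed power in the exponent of 3-SAT.

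## 1. Introduction

A Tsetlin Machine (TM) classifies an input by a vote among conjunctive clauses (Granmo, 2018). Szeider (2026) compresses a trained TM by keeping a smallest set of clauses that still tells apart every two training samples with different predictions. He proves this MDCS problem NP-hard and solves it with MaxSAT, using one constraint per pair. To handle large datasets, he cuts the $n$ samples into $p$ random parts, solves each part exactly, and takes the union.

**The partitioning problem.** The union has at most $pk$ clauses, where $k$ is the optimum, and it need not separate samples from different parts. How much of this loss is unavoidable if we insist on a feasible answer and can afford exact solving only on $n/p$ samples?

Set Cover theory does not answer this. There are up to $n^2/4$ constraints, so the known exponential-time trade-off gives a ratio of about $\ln(np)$, which grows with $n$ even for $p=2$. On the other side, Szeider's reduction has a single positive sample. It creates only $n-1$ constraints and cannot prove hardness beyond $\ln n$.

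**Our approach.** We exploit that the constraints come from pairs. About $k$ extra clauses cut the samples into blocks in which every clause is constant up to $n/k$ exceptions. After that, randomized rounding has to deal with only about $n/k$ partners per sample. For the lower bound, we use that two classes can be separated by covering either one of them. We build instances in which a good solution concentrates on one class in each gadget, while a bad one wastes half of its effort on the other.

*Table 1.* Approximation ratios for MDCS, without lower-order terms.

| Resource | Previous upper bound | Previous lower bound | This paper, both bounds |
|---|---|---|---|
| Polynomial time | $2\ln n$ | $\ln n$ | $2\ln n$ |
| Polynomial time, $k\approx n/p$, large constant $p$ | $p$ | $\ln p$ | $2\ln p$ |
| Exponent $n/p$, with $p=n^\beta$ | $\ln n+\ln p$ | $\ln p$ | $2\ln p$ |

The previous lower bounds are inherited from Set Cover. In the first two rows, lower bounds assume P $\neq$ NP. In the last row they assume the hypothesis stated in Section 2.2.

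## 2. Background

### 2.1. Tsetlin Machines and MDCS

A TM $T=(\mathcal C^+,\mathcal C^-)$ has $N$ clauses in total. It predicts $+1$ on $\mathbf x$ if at least as many clauses fire in $\mathcal C^+$ as in $\mathcal C^-$, and $-1$ otherwise. Given $n$ samples, let $\mathcal P$ be the set of pairs with different predictions. We assume $\mathcal P\ne\emptyset$. For each such pair, the set
$$\mathrm{Sep}(\mathbf x,\mathbf y)=\{c: c(\mathbf x)\ne c(\mathbf y)\}$$
is nonempty. A clause set $\mathcal K$ *separates* the pair if it meets $\mathrm{Sep}(\mathbf x,\mathbf y)$. It is *discriminating* if it separates every pair in $\mathcal P$. MDCS asks for a discriminating set of minimum size $k$.

The *cells* of $\mathcal K$ are the classes of samples that agree on all clauses of $\mathcal K$. A pair in $\mathcal P$ that lies inside a cell is *unresolved*. We write $|I|$ for the input length.

### 2.2. Label Cover

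A Label Cover instance $\mathcal G$ consists of a left-regular bipartite graph $(L,R,E)$, alphabets $\Sigma_L,\Sigma_R$, and maps $\pi_e:\Sigma_L\to\Sigma_R$ for $e\in E$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies. The *$\delta$-gap problem* is to distinguish value 1 from value at most $\delta$. We use three known results.

- **(LC1)** For every constant $c$, the gap problem with $\delta=(\ln|\mathcal G|)^{-c}$ is NP-hard (Dinur & Steurer, 2014).
- **(LC2)** For every constant $\delta>0$, the gap problem is NP-hard with degrees and alphabet sizes at most $\mathrm{poly}(1/\delta)$ (Raz, 1998; Feige, 1998).
- **(LC3)** For $\delta=1/\mathrm{polylog}\,V$, 3-SAT instances of length $V$ reduce in time $2^{\mathrm{polylog}\,V}$ to the gap problem with $|E|\le V^{1+o(1)}$ and alphabet sizes $2^{\mathrm{polylog}\,V}$ (Moshkovitz & Raz, 2010).

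We also need two explicit constructions.

- **Anti-universal families** (Naor et al., 1995). Fix $D\ge2$. For every $h$ and alphabet $\Sigma$, there is a family $\mathcal F$ of at most $(\frac D{D-1})^h h^{O(\log h)}\log|\Sigma|$ functions $\Sigma\to[D]$ with the following property. For every $B\subseteq\Sigma$ with $|B|\le h$ and every $g:B\to[D]$, some $f\in\mathcal F$ differs from $g$ at every point of $B$. The construction takes time polynomial in $|\Sigma|$ and the size bound.
- **Expanders** (see Dinur, 2007). On any vertex set, one can efficiently construct a regular multigraph of degree $\mathrm{poly}(1/\delta)$ whose nontrivial normalized eigenvalues have absolute value at most $\delta$.

The *Satisfiability Hypothesis* (SH) of Stearns & Hunt (1990) says that for no $\gamma>0$ can 3-SAT on inputs of length $V$ be solved in time $2^{O(V^{1-\gamma})}$. We do not assume the Exponential Time Hypothesis. The recently reported subexponential SAT algorithms do not save a fixed power and are consistent with SH (see Molter, 2026).

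### 2.3. Related Work

**Separating two classes.** Partition-and-merge comes from rule learning (Ghosh & Meel, 2019). As a combinatorial problem, MDCS is minimum feature selection (Almuallim & Dietterich, 1994) with clauses as features. For its graph version, Red-Blue Separation, Dev et al. (2023) give ratio $2\ln n$ and hardness $(1-\varepsilon)\ln n$.

**Separating all pairs.** In Test Cover, every pair must be separated. Greedy covering again gives $2\ln n$, but Berman et al. (2005) improve this to $1+\ln n$. Our lower bound rules out such an improvement for two classes. De Bontridder et al. (2003) handle small tests by first covering all items and then separating items that share a test. Section 4.2 builds on that idea. Our additions are a cheap way to make arbitrary clauses small and a rounding that performs both phases at once.

**Set Cover.** The threshold $\ln n$ is due to Feige (1998), Moshkovitz (2015), and Dinur & Steurer (2014). Our reduction follows their use of partition systems. The new step is to divide the labels between the two classes. On $m$ elements, Cygan et al. (2009) obtain ratio $1+\ln r$ in time $2^{m/r}$ times a polynomial, and Moshkovitz (2015) gives the corresponding lower bound. Rounding followed by repair is a standard method for covering problems (Srinivasan, 2001).

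## 3. Problem Formulation

### 3.1. Compression on a Budget

**Proposition 3.1.** *MDCS on $m$ samples has optimum less than $m$ and can be solved in time $(N+1)^m\,\mathrm{poly}(|I|)$.*

*Proof.* While some pair is unresolved, add a clause that separates it. Each step increases the number of cells, so there are fewer than $m$ steps. It therefore suffices to try all sets of fewer than $m$ clauses. $\square$

**Definition 3.2.** For $1\le p\le n$, a *$p$-budget algorithm* runs in time $|I|^{O(n/p)}$ and returns a discriminating set. It has *ratio* $r$ if this set always has at most $rk$ clauses.

By Proposition 3.1, this budget pays for polynomially many exact solver calls on $n/p$ samples each, however the samples are chosen. In particular, it pays for partition-and-merge.

### 3.2. A Two-Sided Covering Gadget

**Lemma 3.3.** *For every $\eta>0$ there is a constant $C$ with the following property. Let $\mathcal G$ be a Label Cover instance with $\sigma=|\Sigma_R|\ge3$, and let $t\ge1$ and*
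$$n\ \ge\ C\,|E|\,(\ln\sigma)^C\,e^{(1+\eta)t/2}\tag{1}$$
*be integers. In time $\mathrm{poly}(|\mathcal G|,n)$ one can construct an MDCS instance with $n$ samples such that:*

1. *if $\mathcal G$ has value 1, then $k\le|L|+\lceil\log_2n\rceil$;*
2. *if $\mathcal G$ has value at most $1/(Ct^2)$, then $k>t|L|$.*

*Proof.* Choose $D$ with $(D+1)/(D-1)\le1+\eta/2$, and put
$$s=(D+1)t,\qquad h=\lceil s/2\rceil,\qquad \delta=\frac1{2(D+1)^3s^2}.$$
We take $C$ large enough that $1/(Ct^2)\le\delta$. Let $\mathcal F$ be an anti-universal family for $\Sigma_R$, $D$ and $h$. Write $u(e)$ for the left end of an edge $e$.

*Walks.* For each $v\in R$, place an expander with eigenvalue bound $\delta$ on the set of edges at $v$. Use the same degree for all $v$. Let $\Omega$ list all walks $\omega=(e_1,\dots,e_D)$ in these expanders, each repeated $4s$ times. Then
$$4s|E|\le|\Omega|\le|E|\,\mathrm{poly}(t).$$
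In a uniformly random walk from $\Omega$, each $e_i$ is uniform on $E$.

*Splits.* Identify $\Sigma_R$ with $\{1,\dots,\sigma\}$. Let $\mathcal S$ consist of the sets $\{b:(b\bmod r)<j\}$, where $r$ is one of the first $\lceil s^2\log_2\sigma\rceil$ primes and $0\le j\le r$. Thus $|\mathcal S|\le\mathrm{poly}(t\ln\sigma)$. For $S\in\mathcal S$, write $S^+=S$ and $S^-=\Sigma_R\setminus S$.

For every set $B$ of at most $s$ labels, some $S\in\mathcal S$ satisfies
$$|B\cap S^+|\le h\quad\text{and}\quad|B\cap S^-|\le h.\tag{2}$$
Indeed, the product of the pairwise differences in $B$ is less than $\sigma^{s^2}$, so one of our primes divides none of them. For that prime, $|B\cap S|$ grows from 0 to $|B|$ in steps of at most one as $j$ increases.

*The instance.* Each pair $(\omega,S)\in\Omega\times\mathcal S$ is a *gadget*. It contains a sample $(\omega,S,y,f)$ of intended class $y$ for every $y\in\{+,-\}$ and $f\in\mathcal F$. We have
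$$\Big(\frac D{D-1}\Big)^h\le e^{h/(D-1)}\le e^{(1+\eta/2)t/2+1},$$
and the remaining factors $t^{O(\log t)}$ are $O(e^{\eta t/4})$. So by (1) there are at most $n$ samples when $C$ is large. Pad to exactly $n$ with copies of a positive sample.

There are three kinds of clauses.

- For $u\in L$ and $a\in\Sigma_L$, the *label clause* $c_{u,a}$ fires on $(\omega,S,y,f)$ if there is an $i$ with $u(e_i)=u$ such that $b=\pi_{e_i}(a)$ satisfies $b\in S^y$ and $f(b)=i$.
- At most $\lceil\log_2n\rceil$ *address clauses* spell out the index of a sample's gadget in binary.
- A *private clause* fires on a single sample.

Put the label and address clauses in $\mathcal C^+$, and let $N_0$ be their number. Give each positive sample, including each copy, one private clause in $\mathcal C^+$. Give each negative sample $N_0+1$ private clauses in $\mathcal C^-$. As in Szeider's reduction, each clause is a fresh variable, and each sample is its vector of clause outputs. The samples are distinct, and the vote gives each its intended class.

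*Completeness.* Let the labels $a_u,b_v$ satisfy every edge. Select the clauses $c_{u,a_u}$ and all address clauses. The address clauses separate different gadgets.

Consider a gadget $(\omega,S)$ at $v$, and let $y$ be the sign with $b_v\in S^y$. Every edge of $\omega$ projects its selected label to $b_v$. Hence each sample $(\omega,S,y,f)$ fires the selected clause of $u(e_{f(b_v)})$. No selected label clause fires on the gadget's samples of the other class. So the selection is discriminating.

*Soundness.* Suppose the value is at most $\delta$ and $|\mathcal K|\le t|L|$. Let $A_u=\{a:c_{u,a}\in\mathcal K\}$. Call a walk *good* if $\sum_i|A_{u(e_i)}|\le s$ and the sets $\pi_{e_i}(A_{u(e_i)})$ are pairwise disjoint.

By left-regularity, the sum has mean at most $Dt$. By Markov's inequality, it is at most $s$ with probability at least $1/(D+1)$.

To bound the probability of an intersection, put $B_e=\pi_e(A_{u(e)})$ if $|A_{u(e)}|\le s$, and $B_e=\emptyset$ otherwise. Let $\phi_{v,b}$ be the fraction of edges $e$ at $v$ with $b\in B_e$, so that $\sum_b\phi_{v,b}\le s$. Below, $v$ is the right end of a uniformly random edge.

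Label each $v$ by a maximizer of $\phi_{v,b}$, and each $u$ by a random member of $A_u$ (arbitrarily if $A_u=\emptyset$). In expectation, this satisfies at least a fraction $\mathbb E_v[\max_b\phi_{v,b}]/s$ of the edges. Hence $\mathbb E_v[\max_b\phi_{v,b}]\le s\delta$. For $i<j$, the eigenvalue bound now gives
$$\Pr[B_{e_i}\cap B_{e_j}\ne\emptyset]\le\mathbb E_v\sum_b\big(\phi_{v,b}^2+\delta\phi_{v,b}\big)\le s^2\delta+s\delta\le2s^2\delta.$$
The sum over all $i<j$ is at most $D^2s^2\delta\le1/(2(D+1))$. So at least
$$\frac{|\Omega|}{2(D+1)}\ge2t|E|>|\mathcal K|$$
members of $\Omega$ are good. Each private clause concerns only one member of $\Omega$. We can therefore fix a good $\omega$ none of whose samples has a private clause in $\mathcal K$.

Let $B=\bigcup_iB_{e_i}$. For $b\in B$, let $g(b)$ be the unique $i$ with $b\in B_{e_i}$. Choose $S$ as in (2). For each sign $y$, choose $f^y\in\mathcal F$ that differs from $g$ everywhere on $B\cap S^y$.

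If a label clause in $\mathcal K$ fired on $(\omega,S,y,f^y)$, some $b\in B_{e_i}\cap S^y$ would have $f^y(b)=i=g(b)$, which is impossible. Thus $(\omega,S,+,f^+)$ and $(\omega,S,-,f^-)$ agree on all of $\mathcal K$, and $\mathcal K$ is not discriminating. $\square$

### 3.3. Lower Bounds

**Theorem 3.4.** *Fix $\varepsilon>0$.*

*(a) MDCS is NP-hard to approximate within $(2-\varepsilon)\ln n$.*

*(b) For every sufficiently large constant $p$, it is NP-hard to distinguish $k\le n/p$ from $k>(2-\varepsilon)(n/p)\ln p$.*

*(c) Fix $0<\beta<1$ and let $p=n^\beta$. Under SH, no $p$-budget algorithm has ratio $(2-\varepsilon)\ln p$.*

*Proof.* We apply Lemma 3.3 with $\eta$ small in terms of $\varepsilon$. In each case $\ln n=O(\ln|\mathcal G|)$. We first replace $\mathcal G$ by $\lceil\ln^2|\mathcal G|\rceil$ disjoint copies. This preserves the value and makes $\log_2n=o(|L|)$. The lemma then gives a gap of $(1-o(1))t$.

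(a) Use (LC1) with $c=3$, and let $M$ be the original instance size. Put $t=\lceil(4/\eta)\ln M\rceil$ and $n=\lceil e^{(1+2\eta)t/2}\rceil$. For large $M$, we have $(\ln M)^{-3}\le1/(Ct^2)$, and (1) holds because $e^{\eta t/2}\ge M^2$. The reduction is polynomial, and the gap is $(2/(1+2\eta)-o(1))\ln n$.

(b) Put $t=\lfloor2\ln p/(1+2\eta)\rfloor$ and use (LC2) with $\delta=1/(Ct^2)$. The right side of (1) is at most
$$|L|\,\mathrm{poly}(\ln p)\,p^{(1+\eta)/(1+2\eta)}.$$
For large $p$ we may therefore take $n=\lceil(1+\eta)p|L|\rceil$. On large instances, value 1 gives $k\le(1+\eta)|L|\le n/p$. Value at most $\delta$ gives $k>t|L|\ge(2-\varepsilon)(n/p)\ln p$.

(c) Let $\beta'=(1-\eta)\beta$. Given a formula of length $V$, put
$$n=\lceil V^{1/(1-\beta')}\rceil,\qquad t=\Big\lfloor\frac{2\beta'\ln n}{1+2\eta}\Big\rfloor,$$
and use (LC3) with $\delta=1/(Ct^2)$. The right side of (1) is at most
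$$V^{1+o(1)}\,n^{\beta'(1+\eta)/(1+2\eta)},$$
which is below $n$ for large $V$. The gap exceeds $(2-\varepsilon)\beta\ln n$, so an algorithm with that ratio decides the formula. Since $|I|\le2^{\mathrm{polylog}\,V}$, it runs in time
$$2^{n^{1-\beta}\,\mathrm{polylog}\,V}=2^{V^{(1-\beta)/(1-\beta')+o(1)}}.$$
As $\beta'<\beta$, this contradicts SH. $\square$

Under the randomized form of SH, part (c) also applies to expected ratios, by Markov's inequality and repetition.

## 4. Compression Algorithm

### 4.1. Making Every Clause Sparse

**Lemma 4.1.** *For every $q\ge1$, one can find in polynomial time a set $\mathcal K_0$ of at most $n/q$ clauses such that no clause splits a cell of $\mathcal K_0$ into two parts that both have size at least $q$.*

*Proof.* Start with the empty set, and add an offending clause as long as one exists. Consider $\sum_Z\max(|Z|-q,0)$, summed over the cells $Z$. This sum is initially at most $n$, and no split increases it. A split into two parts of size at least $q$ lowers it by exactly $q$. $\square$

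**Marks.** We call the cells of $\mathcal K_0$ *blocks*. In each block, fix a majority value for each clause. A clause *marks* a sample if its output differs from the majority value in that sample's block. Let $M(\mathbf x)$ be the set of clauses that mark $\mathbf x$. Two facts follow:

- Each clause marks fewer than $q$ samples per block.
- Within a block, $\mathrm{Sep}(\mathbf x,\mathbf y)=M(\mathbf x)\,\triangle\,M(\mathbf y)$.

### 4.2. Rounding

For a clause set $X$, write $z(X)=\sum_{c\in X}z_c$. Let $z\ge0$ minimize $\sum_cz_c$ subject to $z(\mathrm{Sep}(\mathbf x,\mathbf y))\ge1$ for all pairs in $\mathcal P$. The optimum $k^*$ of this linear program satisfies $1\le k^*\le k<n$. From now on,
$$q=n/k^*,\qquad\rho(q)=2\ln q+\ln\ln(eq)+9.$$
A sample $\mathbf x$ is *heavy* if $z(M(\mathbf x))\ge1/2$. Every pair of $\mathcal P$ inside a block has a heavy member.

---

**Algorithm 1** Sparsify and round.

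1. Solve the linear program, and select the set $\mathcal K_0$ of Lemma 4.1.
2. For each heavy $\mathbf x$, fix a clause $c_{\mathbf x}\in M(\mathbf x)$.
3. Let $t=\lceil2\ln q+\ln\ln(eq)\rceil$. Select each clause $c$ independently with probability $\min(1,tz_c)$. Call this random set $\mathcal K_1$.
4. For each heavy $\mathbf x$ with $\mathcal K_1\cap M(\mathbf x)=\emptyset$, select $c_{\mathbf x}$.
5. For each unresolved pair, select a separating clause.

---

**Theorem 4.2.** *A discriminating set of size at most $k^*\rho(n/k^*)\le k\,\rho(n/k)$ can be found in deterministic polynomial time.*

*Proof.* The output of Algorithm 1 is discriminating by step 5. Step 1 selects at most $k^*$ clauses. In expectation, step 3 selects at most $tk^*$. A clause set $X$ is missed by $\mathcal K_1$ with probability at most $e^{-tz(X)}$, so step 4 selects at most $ne^{-t/2}$ in expectation.

Consider a pair that reaches step 5. It lies in one block, and we order it as $(\mathbf x,\mathbf y)$ with $\mathbf x$ heavy. The set $\mathcal K_1$ misses $\mathrm{Sep}(\mathbf x,\mathbf y)$, and every selected clause that marks $\mathbf x$ also marks $\mathbf y$. So one of two events occurs:

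- **Type 1:** $\mathcal K_1$ misses $\mathrm{Sep}(\mathbf x,\mathbf y)$ and meets $M(\mathbf x)\cap M(\mathbf y)$.
- **Type 2:** $\mathcal K_1$ misses $\mathrm{Sep}(\mathbf x,\mathbf y)$, and $c_{\mathbf x}$ marks $\mathbf y$.

Fix a heavy $\mathbf x$, and let $\mathbf y$ range over the samples of the other class in its block. Since $c_{\mathbf x}$ marks fewer than $q$ of them, the expected number of Type 2 events is at most $qe^{-t}$.

For Type 1, put
$$w=z(M(\mathbf x)),\qquad d_{\mathbf y}=z(\mathrm{Sep}(\mathbf x,\mathbf y)),\qquad o_{\mathbf y}=z(M(\mathbf x)\cap M(\mathbf y)).$$
Then $d_{\mathbf y}\ge1$ and $w\le d_{\mathbf y}+o_{\mathbf y}$. Sparsity gives $\sum_{\mathbf y}o_{\mathbf y}\le qw$. The two clause sets in a Type 1 event are disjoint, so by independence its probability is at most
$$e^{-td_{\mathbf y}}\min(1,t\,o_{\mathbf y})\ \le\ 2t\,e^{-t}\,\frac{o_{\mathbf y}}w.\tag{3}$$
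To check (3), note that $t\ge1$ and distinguish two cases.

- If $o_{\mathbf y}\ge w/2$, the left side is at most $e^{-t}$ and the right side is at least $e^{-t}$.
- Otherwise $d_{\mathbf y}\ge w/2$, so the left side is at most $2t\,(o_{\mathbf y}/w)\,d_{\mathbf y}e^{-td_{\mathbf y}}$. The claim follows because $de^{-td}\le e^{-t}$ for $d\ge1$.

Summing (3) over $\mathbf y$ gives at most $2tqe^{-t}$. Since $n=qk^*$, the expected output size is at most
$$k^*\big(1+t+qe^{-t/2}+(2t+1)q^2e^{-t}\big).$$
Let $\ell=\ln(eq)$. Our choice of $t$ gives $qe^{-t/2}\le1$, $q^2e^{-t}\le1/\ell$ and $2t+1\le6\ell$. The expectation is therefore at most $k^*(t+8)\le k^*\rho(q)$.

The random variable that we have bounded is a constant plus polynomially many indicators. Each indicator asks that $\mathcal K_1$ miss a given set, meet a given set, or do both for two disjoint sets. Their conditional probabilities can be computed exactly, so the method of conditional expectations removes the randomness.

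Finally, $x\mapsto x\rho(n/x)$ is increasing on $(0,n]$, because its derivative is at least $\rho(n/x)-3>0$. This gives the bound in terms of $k$. $\square$

**Corollary 4.3.** *For every $1\le p\le n$, there is a deterministic $p$-budget algorithm with ratio $2\ln p+\ln\ln(ep)+9$.*

*Proof.* Try all sets of at most $n/p$ clauses in order of size. If one is discriminating, the first such set is optimal. Otherwise $n/k<p$, and Theorem 4.2 applies. $\square$

### 4.3. Adaptive Partition-and-Merge

Corollary 4.3 spends its budget on enumeration. We now show that nearly the same ratio is possible when the only superpolynomial operation is the one in partition-and-merge: solving MDCS on $m=n/p$ of the given samples.

Given a distribution $\mu$ on $\mathcal P$, a *call on $\mu$* draws $\lfloor m/2\rfloor$ independent pairs, solves MDCS exactly on their endpoints, and merges the answer into the current selection. Repeated sampling of violated constraints goes back to Clarkson (1995). The next lemma is the usual Occam bound (Blumer et al., 1987).

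**Lemma 4.4.** *For $m\ge2$, the expected $\mu$-measure of the pairs left unseparated by a call on $\mu$ is at most $8k\ln(N+1)/m$.*

*Proof.* Let $r=\lfloor m/2\rfloor\ge m/3$. The answer is one of at most $H=(N+1)^k$ sets of size at most $k$, and it separates all drawn pairs. By a union bound, the unseparated measure exceeds $x$ with probability at most $\min(1,He^{-rx})$. Integrating gives $(\ln H+1)/r\le8k\ln(N+1)/m$. $\square$

**Theorem 4.5.** *Let $2\le m\le n$, $p=n/m$ and $\bar p=8p\ln(N+1)$. There is a randomized algorithm that always returns a discriminating set, of expected size at most*
$$k\,\big(2\ln\bar p+3\ln\ln\bar p+O(1)\big).$$
*It makes at most $2\ln\bar p+O(1)$ solver calls in expectation, each on at most $m$ samples. Outside these calls it takes expected polynomial time.*

*Proof.* Keep one representative of any samples that agree on all $N$ clauses. This changes no constraint, and our bounds use $n$ only as an upper bound on the number of samples. Compute $q=n/k^*$, and put
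$$\lambda=\ln\frac q{\bar p\,\rho(q)}.$$
Since $\rho(q)\le3\ln q+9\le9\sqrt q$, we have
$$\ln q\le2\lambda+2\ln(9\bar p).\tag{4}$$

Suppose first that $\lambda<4$. Then (4) gives $\rho(q)=O(\ln\bar p)$, and hence
$$\ln q=\lambda+\ln\bar p+\ln\rho(q)\le\ln\bar p+\ln\ln\bar p+O(1).$$
Theorem 4.2 gives the claimed size without any call.

Now suppose that $\lambda\ge4$. Theorem 4.2 implies $k\le k^*\rho(q)$. The bound in Lemma 4.4 equals $k\bar p/n$, so it is at most $e^{-\lambda}$.

Select $\mathcal K_0$ from Lemma 4.1. The *core* of a block consists of its samples that no currently selected clause marks. Every other cell has fewer than $q$ members, since they share a mark. Let $a_Z$ and $b_Z$ count the positive and negative samples in the core of block $Z$, and put
$$\Psi=\sum_Z\sqrt{a_Zb_Z}\le n=qk^*.$$

*Phase 1.* While $\Psi>k^*$, make a call on the following distribution. Choose a block $Z$ with probability $\sqrt{a_Zb_Z}/\Psi$, then a uniform positive and a uniform negative sample from its core.

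Let primes denote values after the call, and let $\theta$ be the measure left unseparated. Pairs that remain in a core are unseparated. Summing over blocks with $a_Zb_Z>0$, Jensen's inequality gives
$$\frac{\Psi'}\Psi=\sum_Z\frac{\sqrt{a_Zb_Z}}\Psi\sqrt{\frac{a'_Zb'_Z}{a_Zb_Z}}\le\sqrt\theta.$$
Thus each call shrinks $\Psi$ by a factor $e^{-\lambda/2}$ in expectation. By Markov's inequality, the phase needs more than $j$ calls with probability at most $qe^{-\lambda j/2}$.

*Repair.* In each core, take the smaller class. For each of its members $\mathbf x$ with $M(\mathbf x)\ne\emptyset$, select a clause that marks $\mathbf x$. This costs at most $\Psi\le k^*$ clauses.

A block has at most one sample with $M(\mathbf x)=\emptyset$. So each core now has at most one member of that class, and at most as many unresolved pairs as samples. All other cells have size below $q$. In total, at most $nq=q^2k^*$ pairs are unresolved.

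*Phase 2.* While more than $k^*$ pairs are unresolved, make a call on the uniform distribution over them. By Lemma 4.4 and Markov's inequality, this takes more than $j$ calls with probability at most $q^2e^{-\lambda j}$. Then select one clause for each remaining pair.

In each phase, the expected number of calls is at most
$$\sum_{j\ge0}\min\big(1,qe^{-\lambda j/2}\big)\le\frac{2\ln q}\lambda+3.$$
By (4) and $\lambda\ge4$, the two phases together take at most $2\ln(9\bar p)+14$ calls in expectation. Each call adds at most $k$ clauses, and the other steps add at most $3k^*$. $\square$

The instances in Theorem 3.4(c) have $\ln N\le\mathrm{polylog}\,n$, so $\ln\bar p=(1+o(1))\ln p$ on them. Under the randomized form of SH, the leading constant in Theorem 4.5 is therefore optimal as well.

## 5. Discussion

**Where the factor 2 comes from.** A pair is separated once either member is marked by a clause that misses the other. A fractional solution can thus put weight $1/2$ on each member, and a sample then stays unmarked with probability about $e^{-t/2}$. Lemma 3.3 forces the same even division on every small selection when the Label Cover value is low. In Test Cover, a solution must also separate samples within each class, so it cannot leave one class uncovered.

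**More than two classes.** Theorem 4.2 and Corollary 4.3 use only that every pair in $\mathcal P$ has a separating clause. They apply unchanged to multi-class TMs, which Szeider leaves for future work, and to any other prescribed set of pairs.

**Limitations.** These are worst-case results, and we report no experiments. At the sizes in Szeider's study, the additive constants are too large to predict performance. The upper bounds concern uniform clause weights. The time lower bound is conditional, covers $p=n^\beta$, and uses quasi-polynomially many clauses. We have not determined the second-order term, or whether the dependence on $N$ in Theorem 4.5 is needed.

## 6. Conclusion

We have established three results:

1. MDCS admits a polynomial-time algorithm with $(2+o(1))\,k\ln(n/k)$ clauses, and it is NP-hard to approximate within $(2-\varepsilon)\ln n$.
2. Within the time budget of partition-and-merge, ratio $(2+o(1))\ln p$ is achievable. Under SH, this is optimal for every $p=n^\beta$ with $0<\beta<1$.
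3. About $2\ln(p\ln N)$ adaptively chosen parts of size $n/p$ suffice to reach a ratio of the same order, with guaranteed feasibility.
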